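# How Far Can Predictions Shrink Confidence Intervals for Average Treatment Effects? Hölder Models Down to Zero Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference shortens confidence intervals (CIs) for the average treatment effect (ATE) by combining a small unconfounded dataset with a large confounded one. It can beat the root-$n$ order only when the outcome noise vanishes, and then the bias from estimating the propensity score can exceed the shortened interval. We study this regime with $n$ unconfounded records, $N\ge n$ further records, $q\ge3$ covariates and noise level $\sigma\in[0,1]$. We assume strong overlap, an $\alpha$-Hölder propensity score and covariate density, and a $\beta$-Hölder prediction error. Up to logarithmic factors, every uniformly valid CI has worst-case expected length at least
$$N^{-1/2}+\frac{s}{\sqrt n}+\Big(\frac sn\Big)^{\frac{2(\alpha+\beta)}{2(\alpha+\beta)+q}},\qquad s=\sigma+n^{-\beta/q}.$$
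When $\alpha\ge\min(\beta,q/4)$, one interval attains this bound without knowing $\sigma$. For all $\alpha,\beta>0$, we determine when an observational dataset matches a randomized trial up to logarithms. For $\sigma=n^{-\gamma}$ and large $N$, this happens exactly when $\alpha+(\beta-q\gamma)_+\ge q/2$. At zero noise, therefore, no amount of outcome smoothness makes up for a rough propensity score. For $q\ge 3$ and $\alpha\ge\min(\beta,q/4)$, we also obtain the minimax exponent of Monte Carlo integration with an unknown sampling density.

## 1 Introduction

Medical evidence about a treatment is usually reported as an ATE with a CI. Records that contain all confounders are scarce, while less complete records are plentiful. Wang et al. (2025) combine the two by prediction-powered inference (PPI). They average a predicted treatment effect over a large confounded dataset $\mathcal D^2$ and correct the average with a doubly robust *rectifier* computed on a small unconfounded dataset $\mathcal D^1$. Their interval becomes very short when the rectifier has little variance. We ask *how much of this shrinkage is compatible with validity when the propensity score is unknown*.

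**Motivating example:** In the synthetic experiments of Wang et al., the outcomes in $\mathcal D^1$ are essentially deterministic functions of covariates and treatment. This is the most favorable case for PPI. The large dataset removes the sampling error of the covariates, and little outcome noise remains. In a randomized controlled trial (RCT), the optimal interval is then shorter than $n^{-1/2}$ by a power of $n$.

**Why does the usual argument fall short?** The product-rate condition of doubly robust estimation makes the bias $o(n^{-1/2})$. This is not enough for an interval that is itself $o(n^{-1/2})$. The usual lower bounds do not settle the matter either. They hide a perturbation of the outcome regression in the noise, and here there may be no noise.

**Intuition behind our results:** Even with exact outcomes, the regression is uncertain between sample points, by about $n^{-\beta/q}$. This uncertainty acts like noise. A correlation between the regression and the propensity score at a finer scale biases the ATE, and it shows up only through patients with unusually close covariates. Our estimator uses such patients to remove the bias. One might expect to do much better by subtracting their exact outcomes. We show that the correlation can shift both outcomes of a close pair by the same amount, and that in dimension $q\ge3$ larger clusters cannot overcome this.

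Our **main contributions** concern the Hölder model of Section 3 with $q\ge3$, and all rates are up to logarithms.

1. We prove a lower bound on CI length for every $\alpha,\beta>0$ and every noise level, including zero (Theorem 5.1).
2. We construct a CI that adapts to the noise level and attains the bound when $\alpha\ge\min(\beta,q/4)$ (Theorem 4.2). Some restriction on $\alpha$ is necessary (Appendix B).
3. We find, for every $\alpha,\beta>0$, the exact condition under which not knowing the propensity score costs nothing (Corollary 5.3).

## 2 Related Work

Three lines of work bear on our question.

**Prediction-powered ATE estimation:** PPI is due to Angelopoulos et al. (2023). Demirel et al. (2024) and Wang et al. (2025) apply it to causal effects. For trials, Jung & Yang (2026) optimize the use of the observational data. They note that the PPI correction removes at most the variance due to effect heterogeneity. Chen et al. (2021) show that CIs cannot in general adapt to an unknown confounding bias. These works do not give optimal lengths under vanishing noise and an unknown propensity score.

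**Minimax theory for the ATE:** Without restrictions on the nuisance functions, observational data do not yield shrinking, uniformly valid CIs (Aronow et al., 2021). At constant noise, Robins et al. (2008, 2009, 2017) established the root-$n$ threshold $\alpha+\beta\ge q/2$. Under conditions on the design, they also obtained the rate $n^{-2(\alpha+\beta)/(2\alpha+2\beta+q)}$ below it. Our formula reduces to theirs at $\sigma=1$, and we claim nothing new there. Our estimator borrows their higher-order expansion and hyperbolic truncation, along with the separate nuisance samples of Newey & Robins (2018). Rescaling their lower-bound construction handles $\sigma\ge n^{-\beta/q}$. Smaller noise needs a different argument, which is our main technical contribution.

**Integration from random points:** With a known sampling density, the optimal error for exact evaluations is $n^{-1/2-\beta/q}$ (Bakhvalov, 1959; see also Leluc et al., 2025). Blanchet et al. (2023) allow vanishing noise. Delyon & Portier (2016) showed that kernel smoothing can beat $n^{-1/2}$ even when the density is unknown. To our knowledge, the optimal rate in that setting was not known. Corollary 5.4 gives it for $q\ge 3$ and $\alpha\ge\min(\beta,q/4)$.

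## 3 Problem Setup

**Setting:** The datasets $\mathcal D^1$ and $\mathcal D^2$ are independent i.i.d. samples of sizes $n$ and $N\ge n$. Each record consists of covariates $X\in[0,1]^q$, a treatment $A\in\{0,1\}$ and an outcome $Y$. As in Wang et al., the covariates have the same law in both datasets; let $f$ be its density. The law of $(A,Y)$ given $X$ in $\mathcal D^2$ is unrestricted.

In $\mathcal D^1$, put $\pi(x)=P(A=1\mid X=x)$ and $\mu_w(x)=\mathbb E[Y\mid X=x,A=w]$. Fix a constant $B\ge3$. We are given fixed measurable predictors $m_0,m_1$ bounded by $B$, for example ones trained on a separate part of the confounded data. Their errors are $h_w=\mu_w-m_w$. The choice $m_w=0$ is allowed.

**Target estimand:** We seek a CI for $\tau=\mathbb E[Y(1)-Y(0)]$ in the population of $\mathcal D^1$.

**Assumptions:** Let $C^\alpha(B)$ denote the following Hölder ball. Derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $B$, and those of the top order are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $B$.

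**Assumption 3.1 (Identification).** In $\mathcal D^1$, $Y=Y(A)$, $(Y(0),Y(1))\perp A\mid X$, and $1/B\le\pi\le1-1/B$.

**Assumption 3.2 (Smoothness).** $f,\pi\in C^\alpha(B)$, $f\ge1/B$, and $h_0,h_1\in C^\beta(B)$.

**Assumption 3.3 (Noise level $\sigma\in[0,1]$).** In $\mathcal D^1$, the residual $e=Y-\mu_A(X)$ satisfies $\mathbb E[e^2\mid X,A]\ge\sigma^2/B$ and $\mathbb E[e^4\mid X,A]\le B\sigma^4$.

Then $\tau=\int(\mu_1-\mu_0)f$. Write $\mathcal P(\sigma)$ for this model and fix $\varepsilon\in(0,1/2)$. An interval is *honest* if it covers $\tau$ with probability at least $1-\varepsilon$ throughout the model. Define
$$L(\sigma)=\inf_{\mathcal C\text{ honest on }\mathcal P(\sigma)}\ \sup_{P\in\mathcal P(\sigma)}\mathbb E_P|\mathcal C|.$$
Let $L_{\rm RCT}(\sigma)$ be the same quantity when the interval may use $\pi$.

**Notation:** Put $a=\alpha/q$, $b=\beta/q$ and $\lambda=\log n$. Constants depend only on $q,\alpha,\beta,B,\varepsilon$, and $n$ is sufficiently large. We write $x\lesssim y$ for $x\le Cy$, $x\preceq y$ for $x\le C\lambda^Cy$, and $x\approx y$ for $x\preceq y\preceq x$. The effective noise, critical resolution and rate are
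$$s=\sigma+n^{-b},\qquad k_*=(n/s)^{2/(1+2a+2b)},\qquad r(\sigma)=N^{-1/2}+\frac s{\sqrt n}+k_*^{-a-b}.$$
Note that
$$k_*^{-a-b}=s\sqrt{k_*}/n\qquad\text{and}\qquad k_*\le n^2. \tag{1}$$

## 4 Our method for ATE estimation at any noise level

**Overview:** We keep the four steps of Wang et al. but replace the inverse propensity weights. The new weights are deliberately noisy and have a very accurate mean. Their variance is affordable because they multiply small residuals.

Set $c_0=\min(\alpha,1)/(5q)$ and $M=\lceil3a/c_0\rceil$. Split $\mathcal D^1$ into $M+6$ folds of size $n'\asymp n$. Each fit below uses its own fold, shared by the two treatment arms. Choose a power $k_0$ of $2^q$ with $k_0\asymp n/\lambda^2$, and let $k_j=2^{jq}k_0$. Level $j$ is the partition of $[0,1]^q$ into $k_j$ equal cubes.

**Step Ⓐ: Measure of fit.** On each level-0 cube, regress $Y-m_w(X)$ in arm $w$ on polynomials of degree at most $\lceil\beta\rceil$ by least squares. Call the result $\hat h_w$ and put $\hat\mu_w=m_w+\hat h_w$. The measure of fit is the mean of $\hat\mu_1-\hat\mu_0$ over $\mathcal D^2$.

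**Step Ⓑ: Weight estimation.** We describe the treated arm, where the ideal weight is $1/\pi=f/g$ with $g=f\pi$. Let $\tilde g$ be the histogram estimator of $g$ on order $\sqrt n$ equal cubes, clipped to $[B^{-2},B]$.

Let $\Pi_j$, with kernel $K_j$, be the $L^2(dx)$ projection onto piecewise polynomials of degree at most $\lceil\alpha\rceil+\lceil\beta\rceil$ at level $j$. On one fold, let $\hat f_j(x)$ be the mean of $K_j(x,X)$. On each of $M$ further folds, let $\hat g^{(i)}_j(x)$ be the mean of $AK_j(x,X)$. For $j\ge1$ and $1\le i\le M$, define
$$\hat d^{(0)}_0=\hat f_0,\quad\hat d^{(0)}_j=\hat f_j-\hat f_{j-1},\qquad\hat d^{(i)}_0=\tilde g-\hat g^{(i)}_0,\quad\hat d^{(i)}_j=\hat g^{(i)}_{j-1}-\hat g^{(i)}_j.$$
For $J\ge0$ with $k_J\le2^qn^2$, the weight is
$$\hat W_1=\sum_{l=0}^M\tilde g^{-l-1}\sum_{j_0+\dots+j_l\le J}\ \prod_{i=0}^l\hat d^{(i)}_{j_i}. \tag{2}$$
This is a truncated geometric series for $f/g$. Define $\hat W_0$ in the same way, with $1-A$ in place of $A$.

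**Step Ⓒ: Rectifier.** On a fresh fold, average
$$A\hat W_1(X)\{Y-\hat\mu_1(X)\}-(1-A)\hat W_0(X)\{Y-\hat\mu_0(X)\}.$$
Adding this average to the measure of fit gives $\hat\tau_J$.

**Lemma 4.1 (Estimation error).** *Let*
$$U(s,k)=s\sqrt k/n+k^{-a-b}+k^{-a}n^{-a-b}.$$
*There is an event $\mathcal G$, determined by the folds used above and with probability tending to one, such that*
$$\mathbb E[(\hat\tau_J-\tau)^2\mathbf 1_{\mathcal G}]^{1/2}\preceq N^{-1/2}+U(s,k_J).$$
*Both statements are uniform in $J$, $\sigma$ and $P\in\mathcal P(\sigma)$. If $\pi$ is known and the true inverse propensity weights are used, the bound is $N^{-1/2}+s/\sqrt n$.*

*Proof.* See Appendix A.2. ∎

**Step Ⓓ: Constructing CIs.** Repeat the regression of Step Ⓐ on one of the two remaining folds. Let $\hat\sigma^2$ be its mean squared prediction error on the other. Put $\hat s=\min(2,\hat\sigma+n^{-b})$ and let $\hat J$ minimize $U(\hat s,k_J)$. For a sufficiently large constant $C_1$, set
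$$\mathcal C=\Big[\hat\tau_{\hat J}\pm\lambda^{C_1}\{N^{-1/2}+U(\hat s,k_{\hat J})\}\Big].$$

**Theorem 4.2 (Validity and length).** *Let $q\ge1$ and $\alpha,\beta>0$. The coverage of $\mathcal C$ tends to one, uniformly over $N\ge n$, $\sigma\in[0,1]$ and $P\in\mathcal P(\sigma)$. Moreover,*
$$\sup_{P\in\mathcal P(\sigma)}\mathbb E_P|\mathcal C|\preceq r(\sigma)+\max(k_*,n)^{-a}n^{-a-b}.$$
*The last term is $\lesssim r(\sigma)$ whenever $k_*\lesssim n^{1+\alpha/\beta}$. This holds for every $\sigma$ if $\alpha\ge\min(\beta,q/4)$.*

*Proof.* See Appendix A.3. ∎

## 5 Optimality and comparison with RCT + observational datasets

**Theorem 5.1 (Lower bound down to zero noise).** *Let $q\ge3$ and $\alpha,\beta>0$. Uniformly over $\sigma\in[0,1]$, $N\ge n$ and the predictors,*
$$L(\sigma)\succeq r(\sigma),\qquad L_{\rm RCT}(\sigma)\approx N^{-1/2}+s/\sqrt n.$$

*Proof.* See Appendix A.4. ∎

The following corollaries are proved in Appendix A.5.

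**Corollary 5.2 (Optimal length).** *If $q\ge3$ and $\alpha\ge\min(\beta,q/4)$, then $L(\sigma)\approx r(\sigma)$. The interval $\mathcal C$ attains this length for all $\sigma\in[0,1]$ at once.*

**Corollary 5.3 (When observational data match a trial).** *Let $q\ge3$, $\alpha,\beta>0$ and $\sigma=n^{-\gamma}$, where $\gamma\in[0,\infty]$ is fixed.*

*(i) If $\alpha+(\beta-q\gamma)_+\ge q/2$, then $L(\sigma)\approx L_{\rm RCT}(\sigma)$.*

*(ii) Otherwise, for $N\ge n^{1+2b}$,*
$$\frac{L(\sigma)}{L_{\rm RCT}(\sigma)}\succeq n^{\vartheta},\qquad\vartheta=\frac{q/2-\alpha-(\beta-q\gamma)_+}{q+2\alpha+2\beta}>0.$$

**What happens to double robustness?** At constant noise, smoothness of either nuisance function counts toward the threshold $q/2$. As the noise falls, the contribution of the outcome regression shrinks, and it disappears at $\sigma=n^{-b}$. From there on the condition is $\alpha\ge q/2$, whatever the value of $\beta$.

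For example, take three covariates, Lipschitz nuisance functions and large $N$. The optimal lengths, up to logarithms, are:

| | $\sigma=1$ | $\sigma=0$ |
|---|---|---|
| $\mathcal D^1$ is an RCT | $n^{-1/2}$ | $n^{-5/6}$ |
| $\mathcal D^1$ is observational | $n^{-1/2}$ | $n^{-16/21}$ |

**What does this imply for Wald-type PPI intervals?** The laws that force the last term of $r(\sigma)$ have accurate predictors, with $\|h_w\|_\infty\lesssim n^{-b}$. Suppose the interval of Wang et al. uses the predicted effect $m_1-m_0$, clipped propensity estimates, and outcome fits with mean squared error $\preceq s^2$. On these laws its expected length is $\preceq N^{-1/2}+s/\sqrt n$. In case (ii), our proof shows that such an interval cannot be honest, even if the product-rate condition holds. This concerns uniform coverage, whereas their validity theorem concerns a fixed law.

**Corollary 5.4 (Integration with an unknown density).** *Let $q\ge3$ and $\alpha\ge\min(\beta,q/4)$. Observe $(X_i,h(X_i))_{i\le n}$, where $h\in C^\beta(B)$ and the $X_i$ are i.i.d. with an unknown density $g\in C^\alpha(B)$, $g\ge1/B$. The smallest error for $\int h(x)\,dx$ that can be guaranteed with probability $3/4$ is $\approx n^{-\eta}$, where*
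$$\eta=\min\Big\{\frac12+\frac\beta q,\ \frac{2(\alpha+\beta)(q+\beta)}{q(q+2\alpha+2\beta)}\Big\}.$$

## 6 Discussion

**Relevance:** A rectifier with small variance does not by itself justify a short interval. With observational data, the remaining uncertainty can be dominated by the interaction of the propensity score with the prediction error. Theorem 5.1 shows that no method avoids this cost.

**Limitations & future work:** We have not determined the optimal length for all smoothness values. When $\alpha<\min(\beta,q/4)$, our bounds can differ polynomially, although the threshold in Corollary 5.3 remains exact. The lower bound does not cover $q\le2$, and we have not optimized logarithms. The method needs known smoothness bounds and is conservative; we have not evaluated it numerically. Finally, the bounds take the worst case over the outcomes in $\mathcal D^2$. Further assumptions linking the two outcome laws could allow shorter intervals.

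## References

- Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M. & Zrnic, T. (2023). Prediction-powered inference. *Science* 382.
- Aronow, P., Robins, J., Saarinen, T., Sävje, F. & Sekhon, J. (2021). Nonparametric identification is not enough, but randomized controlled trials are. arXiv:2108.11342.
- Bakhvalov, N. (1959). On the approximate calculation of multiple integrals. English translation in *Journal of Complexity* 31 (2015).
- Blanchet, J., Chen, H., Lu, Y. & Ying, L. (2023). When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. *NeurIPS*.
- Bogachev, V. (1998). *Gaussian Measures*. AMS.
- Chen, S., Zhang, B. & Ye, T. (2021). Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.
- Delyon, B. & Portier, F. (2016). Integral approximation by kernel smoothing. *Bernoulli* 22.
- Demirel, I., Alaa, A., Philippakis, A. & Sontag, D. (2024). Prediction-powered generalization of causal inferences. *ICML*.
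- Jung, Y. & Yang, S. (2026). Prediction-powered data fusion for treatment effect estimation. arXiv:2610.12332.
- Leluc, R., Portier, F., Segers, J. & Zhuman, A. (2025). Speeding up Monte Carlo integration: control neighbors for optimal convergence. *Bernoulli* 31.
- Newey, W. & Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Robins, J., Li, L., Tchetgen Tchetgen, E. & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.
- Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. & van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics* 45.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6.
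- Wang, Y., Schröder, M., Frauen, D., Schweisthal, J., Hess, K. & Feuerriegel, S. (2025). Constructing confidence intervals for average treatment effects from multiple datasets. *ICLR*. arXiv:2412.11511.

## Appendix A: Proofs

### A.1 Supporting facts

**(F1) Projections.** The kernel $K_j(x,y)$ is $O(k_j)$ and vanishes unless $x$ and $y$ share a level-$j$ cube. Hence $\Pi_j$ is bounded on $L^\infty$. By Taylor's theorem, $\|u-\Pi_ju\|_\infty\lesssim k_j^{-a}$ for $u$ in a fixed $\alpha$-Hölder ball.

**(F2) Transportation** (Talagrand, 1996). Any law $Q$ on $\mathbb R$ can be coupled with $\mathcal N(\theta,1)$ so that the mean squared difference is at most $2\,\mathrm{KL}(Q\,\|\,\mathcal N(\theta,1))$.

**(F3) A Gaussian field.** Fix an integer $\nu>\lceil\beta\rceil+q/2$. Let $Z$ be the centered stationary Gaussian field on $\mathbb R^q$ with spectral density $(1+|y|^2)^{-\nu}$. Its paths are $\lceil\beta\rceil$ times continuously differentiable, and its Cameron–Martin norm is equivalent to the Sobolev norm of $H^\nu(\mathbb R^q)$. The theorems of Fernique and Cameron–Martin (Bogachev, 1998) give two consequences:

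- The maximum over a unit cube of the derivatives of $Z$ up to order $\lceil\beta\rceil$ has sub-Gaussian tails.
- For $H\in H^\nu$, the laws of $Z+H$ and $Z$ have KL divergence $\lesssim\|H\|_{H^\nu}^2$.

**(F4) Two mixtures.** Suppose two priors each put mass $1-o(1)$ on laws in the model, with $\tau\le x$ under the first and $\tau\ge x+\Gamma$ under the second. Let their data mixtures have total variation distance $T$. Under either mixture, an honest interval meets both half-lines with probability at least $1-2\varepsilon-T-o(1)$. Its worst-case expected length is therefore at least $\Gamma(1-2\varepsilon-T-o(1))$.

### A.2 Proof of Lemma 4.1

Averaging $m_1-m_0$ over $\mathcal D^2$ contributes an error $O(N^{-1/2})$. By symmetry, it remains to analyze the treated-arm estimator $\hat\psi$ of $\psi=\int h_1f$. We drop the arm index and write $k=k_J$ and $\Pi=\Pi_J$.

**The good event.** Let $\mathcal G$ be the event that both of the following hold, together with their control-arm analogues:

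- $\|\tilde g-g\|_\infty\le n^{-c_0}$.
- In the regression fold, the mean of $Ap(X)^2$ is within a factor two of $\int p^2g$, for every level-0 piecewise polynomial $p$ of degree at most $\lceil\beta\rceil$.

The histogram has bias $O(n^{-\min(\alpha,1)/(2q)})$ and order $\sqrt n$ expected observations per cube. Each level-0 cube has order $\lambda^2$ expected observations and a Gram matrix of fixed size. Bernstein's inequality and a union bound show that $P(\mathcal G^c)$ is smaller than any power of $n$.

Condition on $\tilde g$ and on the covariates and treatments of the regression fold, within $\mathcal G$. Write $\hat h=\bar h+\tilde h$, where $\bar h$ is the fit to the values $h(X_i)$ and $\tilde h$ is the fit to the noise. Least squares reproduces local Taylor polynomials, and the Gram matrices are well conditioned. Hence, for any fixed $u\in L^2$,
$$\|h-\bar h\|_\infty\lesssim k_0^{-b},\qquad\mathbb E\|\tilde h\|_2^2\lesssim\frac{\sigma^2k_0}n,\qquad\mathbb E\Big(\int u\tilde h\Big)^2\lesssim\frac{\sigma^2\|u\|_2^2}n. \tag{3}$$
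In particular, $\Delta=h-\hat h$ satisfies $\mathbb E\|\Delta\|_2^2\preceq s^2$.

**Moments of the weight.** By (F1), $\mathbb E\,\hat d_j^{(i)}(x)^2\lesssim1+k_j/n\lesssim2^{jq}$. Each product in (2) has independent factors, and there are $O(\lambda^{M+1})$ products. Thus
$$\sup_x\mathbb E\,\hat W(x)^2\preceq2^{Jq}\preceq k/n. \tag{4}$$

Let $W=\mathbb E\hat W$. If the inner sum in (2) ran over all of $\{0,\dots,J\}^{l+1}$, telescoping would give the mean
$$\Pi f\sum_{l=0}^M\frac{(\tilde g-\Pi g)^l}{\tilde g^{l+1}}=\frac{\Pi f}{\Pi g}+O(n^{-c_0M}).$$
The mean of $\hat d^{(i)}_j$ is $O(1)$ for $j=0$ and $O(k_j^{-a})$ for $j\ge1$. An omitted multi-index has sum greater than $J$, so it has at least two nonzero entries. Its contribution is therefore $O(k_0^{-2a}2^{-Jqa})=O((k_0k)^{-a})$. Since $c_0M\ge3a$ and $k\lesssim n^2$,
$$\|W-\Pi f/\Pi g\|_\infty\preceq(nk)^{-a}. \tag{5}$$

**Decomposition.** Let $P_N$ and $P_{n'}$ denote means over $\mathcal D^2$ and the rectifier fold. Then
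$$
\begin{aligned}
\hat\psi-\psi={}&(P_N-P)\hat h+(P_{n'}-P)\big[A\hat W\cdot(Y-\hat\mu)\big]+\int g(\hat W-W)\Delta\\
&-\int(gW-f)\tilde h+\int(gW-f)(h-\bar h).
\end{aligned}
$$

The first term has second moment $\lesssim1/N$. The second has second moment $\preceq s^2k/n^2$, by (3), (4) and the independence of $\hat W$ and $\Delta$.

For the third term, condition on $\Delta$ and take one product in (2). As a function of a single fold, its contribution is a constant plus an average of $n'$ i.i.d. terms $\pm(Tu)(X)$ or $\pm A(Tu)(X)$. Here $T$ is one of the orthogonal projections $\Pi_0$ or $\Pi_j-\Pi_{j-1}$, and $u$ is $g\Delta\tilde g^{-l-1}$ times the other factors. The conditional variance is $\lesssim\|u\|_2^2/n$, whose expectation is $\lesssim2^{Jq}\|\Delta\|_2^2/n$. The Efron–Stein inequality over folds, followed by summation over products, gives second moment $\preceq s^2k/n^2$.

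The fourth term has second moment $\lesssim\sigma^2/n\preceq s^2k/n^2$, by (3) and (5).

For the last term, let $p$ be the piecewise Taylor polynomial of $f/g$ at level 0, so that $\|p-f/g\|_\infty\lesssim k_0^{-a}$. By (5) and (F1),
$$gW-f=(g-\Pi g)p-(f-\Pi f)+E,\qquad\|E\|_\infty\preceq(nk)^{-a}.$$
By (3), $E$ contributes $\preceq k^{-a}n^{-a-b}$. Replacing $h$ by its Taylor polynomials at level $J$ shows that $p(h-\bar h)$ and $h-\bar h$ are both uniformly within $O(k^{-b})$ of the range of $\Pi$. The functions $g-\Pi g$ and $f-\Pi f$ are orthogonal to that range and are $O(k^{-a})$. They therefore contribute $O(k^{-a-b})$.

With the true weight $1/\pi$, the last three terms vanish and the second has second moment $\preceq s^2/n$. ∎

### A.3 Proof of Theorem 4.2

**Coverage.** Given the fit in Step Ⓓ and a new pair $(X,A)$, the prediction error is $e+z$ for a constant $z$. By Assumption 3.3, its second moment is at least $\sigma^2/B+z^2$ and its fourth moment is at most $8(B\sigma^4+z^4)$. The Paley–Zygmund inequality gives $(e+z)^2\ge\sigma^2/(2B)$ with probability bounded below. By binomial concentration, $\hat s\gtrsim s$ with probability tending to one uniformly.

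On that event, $U(s,k)\lesssim U(\hat s,k)$ for every $k$. The pair $(\hat s,\hat J)$ is independent of the data used in Lemma 4.1. That lemma and Chebyshev's inequality prove coverage once $C_1$ exceeds the logarithmic exponent in the lemma.

**Length.** Inequality (3) and the cap on $\hat s$ give $\mathbb E\hat s\preceq s$. Choose a fixed $J$ with $k_J\asymp k:=\max(k_*,n)$. By (1),
$$\mathbb E\,U(\hat s,k_{\hat J})\le U(\mathbb E\hat s,k_J)\preceq s/\sqrt n+k_*^{-a-b}+k^{-a}n^{-a-b}.$$
The last term is $\lesssim k^{-a-b}$ when $k\lesssim n^{1+a/b}$. Finally, $k_*\le n^{(2+2b)/(1+2a+2b)}$. This exponent is at most $1+a/b$ exactly when $b\le a+2a^2+4ab$, which holds if $a\ge b$ or $a\ge1/4$. ∎

### A.4 Proof of Theorem 5.1

Throughout, the noise is $\mathcal N(0,\sigma^2)$ and $h_0=0$. In $\mathcal D^2$, the treatment is a fair coin and $Y=m_A(X)$. We subtract the known $m_A(X)$ from all outcomes.

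**Step 1: Known propensity score.** The upper bound on $L_{\rm RCT}$ follows from Lemma 4.1. For the lower bound, take $\pi=1/2$ and consider three submodels.

- Choose $h_1(x)=\pm x_1$, with the sign chosen so that $\mu_1-\mu_0$ has covariance at least $1/12$ in absolute value with $x_1$ under the uniform law. Compare $f=1$ with $f=1+c(x_1-1/2)/\sqrt N$. The KL divergence is $O(c^2)$, so (F4) with small $c$ gives $L_{\rm RCT}\gtrsim N^{-1/2}$.
- With $f=1$, compare $h_1=0$ with $h_1=c\sigma/\sqrt n$. This gives $L_{\rm RCT}\gtrsim\sigma/\sqrt n$.
- Following Bakhvalov, take $f=1$ and between $2n$ and $Cn$ equal cubes. In each cube, place a nonnegative smooth bump of height $cn^{-b}$ times an independent sign. At least $n$ cubes contain no point of $\mathcal D^1$. Given the data and the signs of the occupied cubes, $\tau$ is a constant plus a sum of at least $n$ independent signs with a common coefficient $\asymp n^{-b-1}$. An interval of length $x$ contains it with probability $\lesssim(1+xn^{b+1})/\sqrt n$. Hence $L_{\rm RCT}\gtrsim n^{-b-1/2}$.

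Since $L\ge L_{\rm RCT}$, it remains to prove $L\succeq k_*^{-a-b}$. Put $\Lambda=\lambda^{3+b}$. If $k_*\le n\Lambda^5$, this follows from (1). We therefore assume $k_*>n\Lambda^5$.

**Step 2: Two priors.** Let $f=1$, so that $\mathcal D^2$ carries no information. Partition $[0,1]^q$ into $k$ equal cubic cells, with $k_*\le k\le2^qk_*$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^q)$ with $|\varphi|\le1$ and $\int\varphi=0$. Let $\varphi_I$ be its copy rescaled to cell $I$. Set
$$t=k^{-a}/\Lambda,\qquad\delta=k^{-b}/\Lambda,\qquad\rho=(n\lambda)^{-1/q},\qquad\omega=\rho^\beta/\lambda^2.$$
Every cell has diameter at most $\rho$.

Let the $\xi_I$ be independent standard normals conditioned on $|\xi_I|\le\lambda$. Independently, let $\zeta(x)=\omega Z(x/\rho)$, with $Z$ as in (F3). For $x\in I$, the two priors set
$$\pi(x)=\tfrac12\exp\{t\varphi_I(x)\xi_I-t^2\varphi_I(x)^2/2\},\qquad h_1^\pm(x)=\pm\delta\varphi_I(x)\{\xi_I-t\varphi_I(x)\}+\zeta(x).$$

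The $\alpha$-Hölder norm of $\pi-1/2$ and the $\beta$-Hölder norm of $h_1^\pm-\zeta$ are $O(\lambda/\Lambda)$. By (F3) and a union bound over $O(\rho^{-q})$ unit cubes, with probability $1-o(1)$ the field $\zeta$ has $\beta$-Hölder norm $O(1/\lambda)$ and supremum $O(n^{-b})$. Thus both priors put mass $1-o(1)$ on $\mathcal P(\sigma)$.

The ATE is $\mp\Gamma+\int\zeta$, where $\Gamma=\delta t\int\varphi^2$. By (1), $\Gamma\gtrsim\Lambda^{1/2}n^{-b-1/2}$. Because the spectral density of $Z$ is bounded, $\operatorname{Var}(\int\zeta)\lesssim\omega^2\rho^q=o(\Gamma^2)$. Also $\Gamma\approx k_*^{-a-b}$. By (F4), it suffices to show that the two data mixtures have total variation distance $o(1)$.

The design $(X_i,A_i)_{i\le n}$ has the same law under both priors, and the control outcomes are independent noise. We compare the treated outcomes given the design. Let $\mathcal E$ be the event that:

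- every ball of radius $3\rho$ contains at most $\lambda$ sample points;
- no sample point lies within $n^{-2}$ of the line through two others.

The first condition holds with probability $1-o(1)$ by binomial tail bounds, because $n\rho^q=1/\lambda$. The second fails with probability $O(n^3n^{-2(q-1)})=o(1)$. Fix a design in $\mathcal E$.

**Step 3: Coupling the posteriors.** Write $\varphi_i=\varphi_I(X_i)$ for $X_i\in I$. Let $u_I$ be the number of controls in $I$, and put
$$\theta_I=t\sum_{X_i\in I,\ A_i=1}\varphi_i.$$
Given the design, the $\xi_I$ are independent. The density of $\xi_I$ relative to $\mathcal N(\theta_I,1)$ is proportional to
$$\mathbf 1\{|\xi|\le\lambda\}\prod_{X_j\in I,\ A_j=0}\big(2-e^{t\varphi_j\xi-t^2\varphi_j^2/2}\big).$$
Define a law $Q_I$ by replacing this expression with 1 on $|\xi|>\lambda$ and normalizing.

Since $u_I\le\lambda$ and $t\lambda^2\to0$, the density of $Q_I$ relative to $\mathcal N(\theta_I,1)$ is uniformly $1+O(u_It\lambda)$. Since $|\theta_I|\le1$, we have $Q_I(|\xi|>\lambda)\lesssim e^{-(\lambda-1)^2/2}$. There are $O(n^2)$ cells, so replacing every posterior by $Q_I$ costs $o(1)$ in total variation.

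Next, $\mathrm{KL}(Q_I\,\|\,\mathcal N(\theta_I,1))$ is at most the $\chi^2$ divergence, which is $O((u_It\lambda)^2)$. Apply (F2) twice and join the two couplings along one standard normal $G_I$. This yields variables
$$\xi_I^+=\theta_I+G_I+R_I^+,\qquad\xi_I^-=\theta_I-G_I+R_I^-,$$
each with law $Q_I$, such that $\mathbb E(R_I^\pm)^2\lesssim(u_It\lambda)^2$. We do this independently across cells and use $\xi^\pm$ under prior $\pm$.

At a treated point $X_i\in I$, the two values of $h_1^\pm-\zeta$ differ by
$$V_i=\delta\varphi_i(\xi_I^++\xi_I^--2t\varphi_i)=2\delta t\sum_{j\ne i:\ X_j\in I,\ A_j=1}\varphi_i\varphi_j+\delta\varphi_i(R_I^++R_I^-).$$
For each unordered pair $\{i,j\}$ in a common cell $I$, define
$$
v_{ij}=\begin{cases}2\delta t\varphi_i\varphi_j&\text{if both are treated},\\ \delta\varphi_i(R_I^++R_I^-)/u_I&\text{if only $i$ is treated},\\0&\text{if neither is treated}.\end{cases}
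$$
Then, for every treated $l$,
$$V_l=\sum_{\{i,j\}}v_{ij}\mathbf 1\{l\in\{i,j\}\},\qquad\mathbb E[v_{ij}^2\mid\text{design}]\lesssim(\delta t\lambda)^2. \tag{6}$$
Thus isolated points are not shifted, and each treated pair contributes the same shift to both of its members.

The expected number of pairs in a common cell is at most $n^2/k$. By (1),
$$(n^2/k)(\delta t\lambda)^2\le s^2\lambda^2\Lambda^{-4}. \tag{7}$$

Given the design and the coupled variables, the two vectors of treated outcomes are Gaussian, with the same covariance and mean difference $V$. Let $\mathcal K$ be their KL divergence. By Pinsker's inequality and convexity of total variation, it suffices to show $\mathbb E[\mathcal K\mathbf 1_{\mathcal E}]\to0$.

If $\sigma>n^{-b}$, then $s\le2\sigma$ and $\mathcal K\le\sum_lV_l^2/(2\sigma^2)\lesssim\lambda\sum v_{ij}^2/\sigma^2$. The claim follows from (6) and (7).

**Step 4: Hiding the shifts without noise.** Now let $\sigma\le n^{-b}$, so that $s\le2n^{-b}$. We absorb $V$ into the field $\zeta$.

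Fix a smooth function $\chi$ that equals 1 on the unit ball and is supported in the open ball of radius 2. For a pair $i<j$ in a common cell, let $S$ be the orthogonal projection onto $(X_j-X_i)^\perp$. Then $y_l=|S(X_l-X_i)|$ is the distance from $X_l$ to the line through the pair. Define
$$H_{ij}(x)=\chi\Big(\frac{x-X_i}\rho\Big)\prod_{\substack{l\notin\{i,j\}\\|X_l-X_i|<2\rho}}\Big(1-\frac{\langle S(x-X_i),S(X_l-X_i)\rangle}{y_l^2}\Big).$$
This function equals 1 at $X_i$ and $X_j$ and vanishes at all other sample points. By (6), $H=\sum v_{ij}H_{ij}$ takes the value $V_l$ at every treated $X_l$. By (F3) and data processing,
$$\mathcal K\lesssim\omega^{-2}\|H(\rho\,\cdot)\|_{H^\nu}^2\lesssim\omega^{-2}\lambda^2\sum_{\{i,j\}}v_{ij}^2\|H_{ij}(\rho\,\cdot)\|_{H^\nu}^2. \tag{8}$$
The second inequality holds because $\nu$ is an integer and, on $\mathcal E$, at most $\lambda^2$ supports overlap at any point.

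After rescaling, the $l$-th affine factor has $C^\nu$ norm $O(\rho/y_l)$ on the support of the cutoff. The product rule gives
$$\|H_{ij}(\rho\,\cdot)\|_{H^\nu}^2\lesssim\prod_{\substack{l\notin\{i,j\}\\|X_l-X_i|<2\rho}}\frac{C\rho^2}{y_l^2}.$$

Given $X_i$ and $X_j$, the other points are independent and uniform. Use cylindrical coordinates around the line and keep only the constraints $y_l\ge n^{-2}$ from $\mathcal E$. Each point then contributes a factor whose expectation is at most
$$1+C\rho\int_{n^{-2}}^{2\rho}\frac{\rho^2}{y^2}\,y^{q-2}\,dy\le1+C'\rho^q\lambda=1+C'/n.$$
The inequality uses $q\ge3$. The product over all other points therefore has bounded expectation.

Combining this with (6)–(8) and $\omega^{-2}=n^{2b}\lambda^{4+2b}$ gives
$$\mathbb E[\mathcal K\mathbf 1_{\mathcal E}]\lesssim\omega^{-2}\lambda^4s^2\Lambda^{-4}\lesssim\lambda^{8+2b}\Lambda^{-4}\to0.\qquad∎$$

### A.5 Proofs of the corollaries

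Corollary 5.2 combines Theorems 4.2 and 5.1.

For Corollary 5.3, we have $s\asymp n^{-\min(\gamma,b)}$, and hence $k_*/n\asymp n^{2\vartheta}$ with $\vartheta$ given by the displayed formula. In case (i), $k_*\lesssim n$. Then (1) and Theorem 4.2 give $L\preceq N^{-1/2}+s/\sqrt n$. In case (ii), $N^{-1/2}\le s/\sqrt n$ and $k_*^{-a-b}\asymp n^\vartheta s/\sqrt n$. Theorem 5.1 completes both cases.

For the upper bound in Corollary 5.4, apply Appendix A.2 with $A\equiv1$, $\sigma=0$ and $f=\hat f_j\equiv1$, and integrate $\hat h$ exactly. That argument uses only the smoothness and positivity of $f$ and $g$. Choose $J$ as in Appendix A.3.

For the lower bound, take $4n$ patients under Bakhvalov's prior in Step 1 or under the priors in Step 2. With probability $1-o(1)$, at least $n$ of them are treated. Their covariates are i.i.d. with density $\pi/\int\pi$, which belongs to the stated class, and $\tau=\int h_1$ when $m_w=0$. An integration rule thus gives an interval with coverage at least $3/4-o(1)$ on the laws of the model charged by these priors. Appendix A.4 used coverage only on those laws, so its bounds apply. ∎

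## Appendix B: Additional theoretical result

The formula $L(\sigma)\approx r(\sigma)$ cannot hold for all $\alpha$.

**Proposition B.1.** *Let $\sigma=n^{-b}$, and fix an integer $l\ge1$ with $la<1/2$. Then $L(\sigma)\gtrsim n^{-(1+2/l)(b+la)}$, with a constant that also depends on $l$. Consequently, for each $\beta$, all sufficiently small $\alpha$ and $N\ge n^{1+2b}$, the length $L(\sigma)$ exceeds $r(\sigma)$ by a power of $n$.*

*Proof.* We use moment matching. Keep $\mathcal D^2$ and the control arm as in Appendix A.4, with $f=1$. Take $k\asymp n^{1+2/l}$ cells, a nonzero bump $0\le\varphi\le1$, and independent $\xi_I\sim\mathrm{Binomial}(l,1/2)$. With $t=ck^{-a}$ and $\delta=ck^{-b}$ for small $c$, set on each cell
$$\pi=\frac{1+t\xi_I\varphi_I}2,\qquad h_1^\pm=\pm\frac{\delta(-1)^{\xi_I}\varphi_I}{1+t\xi_I\varphi_I}.$$
For treated patients, let $Y-m_1(X)$ take values $y\in\{-\sigma,\sigma\}$ with mean $h_1^\pm(X)$. These laws belong to $\mathcal P(\sigma)$.

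A treated record has likelihood $\{1+t\xi_I\varphi_I\pm y\sigma^{-2}\delta(-1)^{\xi_I}\varphi_I\}/4$, and the likelihood of a control record is affine in $\xi_I$. In a cell with at most $l$ records, the part of the likelihood that depends on $\pm$ is therefore $(-1)^{\xi_I}$ times a polynomial in $\xi_I$ of degree less than $l$. Its expectation is zero. Some cell contains more than $l$ records with probability at most $n^{l+1}/k^l=o(1)$. Hence the two mixtures have total variation distance $o(1)$.

Since $\mathbb E[(-1)^{\xi_I}\xi_I^l]\ne0$, expanding in $t$ shows that the prior means of $\tau$ differ by order $\delta t^l$. The prior standard deviations are $O(\delta/\sqrt k)=o(\delta t^l)$. Now (F4) gives the bound.

As $a\to0$, the exponent of $r(\sigma)$ tends to $b(2+2b)/(1+2b)$. Choosing $l$ with $1+2/l<(2+2b)/(1+2b)$ proves the last claim. ∎
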